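\documentclass{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\renewcommand{\i}{{\rm i}}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\title{Two-sided bounds on the optimal decay rate for a class of distributed port-Hamiltonian networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the largest decay rate that a nonnegative, possibly nonlocal resistance operator can produce in a class of distributed port-Hamiltonian systems with compact resolvent. For zero conductance and an invertible lossless part, we optimize over resistances and over block diagonal Hamiltonians of prescribed contrast. The optimum is determined from the undamped frequencies, up to absolute constants in the rate and the contrast. For radial transmission line networks with fixed line parameters, we give conditions on the admittances under which the optimal rate is finite or infinite. For two lines in cascade, a small upward admittance step of relative size $\varepsilon$ lowers it from infinity to the exact order $1/\varepsilon$.
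\end{abstract}

\section{Introduction}
Port-Hamiltonian (pH) models separate the lossless dynamics of a system from its dissipation and its energy, which makes stability accessible through energy estimates, see \cite{JZ12}. Gernandt and Hinsen \cite{GH23} introduced a class of distributed pH systems that is closed under Kirchhoff-type interconnection and covers networks of transmission lines, gas pipes and beams. For zero inputs these systems read
\begin{equation}\label{eq:sys}
\dot z(t)=AHz(t),\qquad A=\begin{bmatrix}-G&-D^*\\ D&-R\end{bmatrix}.
\end{equation}
Here $D$ is closed and densely defined in a Hilbert space $X$, the conductance $G$ and the resistance $R$ are bounded nonnegative operators, and $H$ is bounded and uniformly positive. Exponential stability is obtained in \cite[Proposition 2.9]{GH23} when $R$ is uniformly positive and $D^*$ is onto. Related results are in \cite{EK18,EKL24,Wau26}.

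We ask how far this conclusion can be improved by the choice of $R$. Large resistances cause overdamping: for $G=0$ and $H=I$, a scalar $R$ never gives a decay rate above the lowest undamped frequency. An operator $R$ can do better because it couples different modes.

Let $G=0$, let $D$ be bijective with compact inverse, and let $\omega_1\le\omega_2\le\dots$ be the eigenvalues of $|D|$. We write $\alpha_*(D)$ for the supremum of the decay rates over all $R\ge0$ when $H=I$. We write $\alpha_*(D,M)$ for the supremum over all $R\geq0$ and all block diagonal $H$ with $M^{-1}I\le H\le I$, and call $M$ the \emph{contrast}. Our main results are the following.
\begin{itemize}
\item[(R1)] For all $n\le m$ one has $\min\{\alpha_*(D),\omega_{m+1}\}\le30\frac mn\omega_n$.
\item[(R2)] Up to absolute constants, this is the only obstruction once $H$ may vary. With
\begin{equation}\label{eq:Lambda}
\hat\omega_m:=\min_{n\le m}\frac mn\omega_n,\qquad
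\Lambda(M):=\inf\{\hat\omega_m~|~\omega_m>M\hat\omega_m\},\qquad\inf\emptyset:=\infty,
\end{equation}
we have for every such $D$ and every $M\ge5$
\begin{equation}\label{eq:twosided}
\tfrac1{10}\Lambda(M/5)\le\alpha_*(D,M)\le30\,\Lambda(30M).
\end{equation}
\item[(R3)] For fixed $H$ there is a second obstruction. If $\inf_n\omega_n/n>0$, then every real $y$ with $\prod_n|1-y^2/\omega_n^2|>1$ yields an explicit finite bound for $\alpha_*(D)$.
\item[(R4)] Consider a tree of uniform single-phase lines with rationally independent travel times, voltage controlled at the root and current controlled elsewhere. A cascade admits arbitrarily fast decay if and only if its admittances never increase away from the root. A tree with equal admittances admits it if and only if it branches at most at the root. For two lines in cascade, with any fixed travel times and admittance ratio $1+\varepsilon$, the optimal rate has the exact order $1/\varepsilon$ as $\varepsilon\downarrow0$.
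\end{itemize}
All networks in (R4) have frequencies of order $n$, so the growth of the frequencies does not decide whether the optimal rate is finite. The upper bounds apply in particular to resistances that act pointwise, whereas the operators constructed for the lower bounds are in general nonlocal. The constants have not been optimized.

The closest earlier result is due to Castro and Cox \cite{CC01}, who showed that bounded pointwise dampings give arbitrarily large decay rates for the uniform string with fixed ends; see also \cite{FHS20}. For finitely many oscillators, optimization over damping matrices was studied by Freitas and Lancaster \cite{FL99}, and recently for two oscillators in \cite{AGZ26}. The basic upper bound in that setting is the geometric mean of the frequencies, which diverges in ours. Time-dependent damping behaves differently and can give any rate \cite{GGH16}.

Section~\ref{sec:upper} contains (R1), its extension to arbitrary $G\ge0$, and (R3). We use the quadratic pencils of Krein and Langer \cite{KL78}. An asymptotic predecessor of (R1) is the classical theorem that the singular values of a nonzero dissipative Volterra operator cannot be $o(1/n)$, see \cite[Chapter V]{GK69}. A dimension-dependent predecessor is the resolvent bound of Davies and Simon \cite{DS06}. Our inequality holds at every index and does not involve the dimension.

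In Section~\ref{sec:lower} we construct fast dampings and prove (R2). The constructions use factorized pencils as in \cite{KL78} and the exponential conjugation of Combes and Thomas \cite{CT73}.

Section~\ref{sec:TL} is devoted to (R4). Finite-time extinction on trees of strings was obtained in \cite{APR15} by nodal feedbacks that cancel reflections. Our sufficient condition rests on the same cancellation, and our necessary condition applies to all nonnegative resistance operators. For branching trees with unequal admittances, a gap between the two conditions remains.

\section{Upper bounds for the decay rate of the system class}\label{sec:upper}
Let $X$ be an infinite dimensional complex Hilbert space. We consider \eqref{eq:sys} under the following conditions.
\begin{itemize}
\item[(A1)] $D$ is closed and densely defined, and $(I+D^*D)^{-1}$ and $(I+DD^*)^{-1}$ are compact.
\item[(A2)] $G$ and $R$ are bounded and nonnegative, and $H=\diag(H_1,H_2)$ is bounded and uniformly positive.
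\item[(A3)] $G=0$ and $D$ is bijective.
\end{itemize}
Conditions (A1) and (A2) are assumed throughout. The \emph{frequencies} $\omega_1\le\omega_2\le\dots$ are the eigenvalues of $|D|$, counted with multiplicity. Singular values $s_j(\cdot)$ are listed in decreasing order. For a matrix $S$ we write $S=\re S+\i\im S$ with Hermitian $\re S$ and $\im S$.

\begin{definition}
Let $(T(t))_{t\ge0}$ be the semigroup generated by $AH$. Its \emph{decay rate} is
\[
\alpha(AH):=\sup\{a\ge0~|~\textstyle\sup_{t\ge0}e^{at}\|T(t)\|<\infty\}.
\]
\end{definition}

If $0<\rho<\alpha(AH)$, then the disc $|\lambda|\le\rho$ lies in the resolvent set of $AH$. The upper bounds use only this property.

The operator $AH$ is similar to $H^{1/2}AH^{1/2}$. The latter has the same form as $A$, with $D$, $G$, $R$ replaced by
\[
D_H:=H_2^{1/2}DH_1^{1/2},\qquad H_1^{1/2}GH_1^{1/2},\qquad H_2^{1/2}RH_2^{1/2}.
\]
Under (A3) we therefore have $\sup_R\alpha(AH)=\alpha_*(D_H)$. The min-max principle gives
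\begin{equation}\label{eq:minmax}
\omega_n/M\le\omega_n(D_H)\le\omega_n\qquad\text{if } M^{-1}I\le H\le I.
\end{equation}
Under (A3) there are also orthonormal bases $(\phi_n)$ and $(\psi_n)$ of $X$ with $D\phi_n=\omega_n\psi_n$. Hence $\alpha_*(D)$ depends only on the frequencies.

We first reduce the problem to matrices. Let $X_1^r$ and $X_2^r$ be the spectral subspaces of $|D|$ and $|D^*|$ for $[0,r]$, and let $A_r$ be the compression of $A$ to $X_1^r\times X_2^r$.

\begin{lemma}\label{lem:galerkin}
If $0<\rho<\alpha(A)$, then $A_r$ has no eigenvalue with $|\lambda|\le\rho$ for all large $r$.
\end{lemma}
\begin{proof}
Write $A=A_0-E$ with $E=\diag(G,R)$. The orthogonal projector $\Pi_r$ onto $X_1^r\times X_2^r$ commutes with the skew-adjoint operator $A_0$. Thus $A_r$ is a direct summand of $\tilde A_r:=A_0-\Pi_rE\Pi_r$. In
\[
(I-\tilde A_r)^{-1}-(I-A)^{-1}=(I-\tilde A_r)^{-1}(E-\Pi_rE\Pi_r)(I-A)^{-1}
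\]
the first factor is a contraction, the second tends to zero strongly, and the third is compact. So the resolvents converge in norm. Every compact subset of the resolvent set of $A$ therefore lies in that of $\tilde A_r$ for large $r$.
\end{proof}

For an invertible matrix $S$ with $\im S\ge0$, let $\varphi(S)$ be the sum of the arguments of its eigenvalues, each taken in $[0,\pi]$. This is a continuous choice of $\arg\det S$ on the set of such matrices.

\begin{lemma}\label{lem:phase}
If $S$ is invertible, $\im S\ge0$, and $\re S$ has at least $n$ negative eigenvalues, then $\varphi(S)\ge n\pi/2$.
\end{lemma}
\begin{proof}
By continuity we may assume that $E:=\im S$ is positive definite. Along the path $E^{-t/2}SE^{-t/2}$, $t\in[0,1]$, the determinant changes by a positive factor, so $\varphi$ is constant. At $t=1$ the eigenvalues are $x_j+\i$ with real $x_j$. By Sylvester's law of inertia, at least $n$ of the $x_j$ are negative.
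\end{proof}

The next lemma is the central estimate. Its two parts come from the imaginary and the real part of one holomorphic function.

\begin{lemma}\label{lem:pencil}
Let $B,K\in\mathbb C^{N\times N}$ be nonnegative and let $Q(\lambda):=I+\lambda B+\lambda^2K$ be invertible for $|\lambda|<1$. Put $s_j:=s_j(K^{1/2})$, assume $s_{p+1}\le1$ for some $1\le p<N$, and let $\Sigma:=\sum_{j\le p}\log(6+\frac32s_j^2)$. Then the following holds:
\begin{itemize}
\item[\rm(a)] $ns_n\le30p$ for all $n\le p$;
\item[\rm(b)] $\prod_{j\le p}|1-y^2s_j^2|\le\exp(12y^2\Sigma)$ for all $0\le y\le\frac14$.
\end{itemize}
\end{lemma}
\begin{proof}
For $t\in(-1,1)$ the matrix $Q(t)$ is Hermitian and invertible. Since $Q(0)=I$, it is positive definite. In particular,
\begin{equation}\label{eq:Bbound}
tB\le I+t^2K,\qquad 0\le t\le1.
\end{equation}
Split $\mathbb C^N$ into the span of the first $p$ eigenvectors of $K$ and its orthogonal complement, so that $K=\diag(K_1,K_2)$ with $K_2\le I$. By \eqref{eq:Bbound} we have $B_{22}\le2I$. The Cauchy--Schwarz inequality for $B$ then gives $B_{12}B_{21}\le2B_{11}$.

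For a unit vector $w$ write $\langle Q_{22}(\lambda)w,w\rangle=(1+\mu_1\lambda)(1+\mu_2\lambda)$. If the $\mu_i$ are real, then $|\mu_i|\le1$ by positivity on $(-1,1)$. Otherwise $|\mu_i|^2=\langle K_2w,w\rangle\le1$. Hence $\|Q_{22}(\lambda)^{-1}\|\le(1-|\lambda|)^{-2}$, and the Schur complement
\[
S(\lambda):=I+\lambda^2K_1+\lambda B_{11}-\lambda^2B_{12}Q_{22}(\lambda)^{-1}B_{21}
\]
is holomorphic and invertible in the unit disc. For $t=|\lambda|$ and $\Delta:=(I+t^2K_1)^{-1/2}$ we obtain from \eqref{eq:Bbound}
\begin{equation}\label{eq:three}
\|\Delta(I+\lambda^2K_1)\Delta\|\le1,\quad
\|\lambda\Delta B_{11}\Delta\|\le1,\quad
\|\lambda^2\Delta B_{12}Q_{22}(\lambda)^{-1}B_{21}\Delta\|\le\frac{2t}{(1-t)^2}.
\end{equation}
For $t=\frac12$ these bounds add up to $6$, so $|\det S(\lambda)|\le6^p\det(I+K_1/4)=e^\Sigma$.

Let $g=\sum_{j\ge1}g_j\lambda^j$ be the holomorphic logarithm of $\det S$ with $g(0)=0$. Its coefficients are real, and $\re g\le\Sigma$ on $|\lambda|=\frac12$. Carath\'eodory's coefficient inequality gives
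\begin{equation}\label{eq:coeff}
|g_j|\le2^{j+1}\Sigma,\qquad j\ge1.
\end{equation}

To prove (a), let $\kappa:=\max_{j\le p}js_j/p$ be attained at $n$, and suppose $\kappa>30$. Then $s_n>30$, and $y:=1.1/s_n$ satisfies $y<0.037$ and $2y/(1-y)^2<0.08$. By \eqref{eq:three},
\[
\re S(\i y)\le1.08\,I-0.92\,y^2K_1,
\]
which is negative definite on the span of the first $n$ eigenvectors of $K$. For $0\le t\le y$ we have $\im Q(\i t)=tB\ge0$, and the Schur complement inherits this property. The functions $\im g(\i t)$ and $\varphi(S(\i t))$ are continuous arguments of $\det S(\i t)$ that vanish at $0$, so they coincide. Lemma~\ref{lem:phase} and \eqref{eq:coeff} now give
\[
\frac{n\pi}2\le|g(\i y)|\le\frac{4y\Sigma}{1-2y},\qquad\text{hence}\qquad \kappa p=ns_n\le3.1\,\Sigma.
\]
For $j\le p$ we have $6+\frac32s_j^2\le1.51(\kappa p/j)^2$. Since $p^p/p!\le e^p$, this implies $\Sigma\le p(2\log\kappa+2.5)$. Thus $\kappa\le6.2\log\kappa+7.75$, which is false for $\kappa\ge30$.

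To prove (b), we may assume that $I-y^2K$ is invertible. Its two diagonal blocks give a decomposition
\[
B^{1/2}(I-y^2K)^{-1}B^{1/2}=E_1+E_2
\]
into Hermitian matrices, where $E_1$ has rank at most $p$ and $\|E_2\|\le2/(1-y^2)\le32/15$. Then
\[
\det S(\i y)=\frac{\det Q(\i y)}{\det Q_{22}(\i y)}
=\det(I-y^2K_1)\,\frac{\det(I+\i y(E_1+E_2))}{\det(I+\i yE_2)}.
\]
For Hermitian $E$ one has $|\det(I+\i yE)|^2=\prod_j(1+y^2s_j(E)^2)$. Since $s_j(E_1+E_2)\ge s_{j+p}(E_2)$, the last quotient has modulus at least $(1+y^2\|E_2\|^2)^{-p/2}\ge e^{-2.3py^2}$. Only the even coefficients of $g$ contribute to $\re g(\i y)$. Using \eqref{eq:coeff} and $p\log6\le\Sigma$, we conclude
\[
\log|\det(I-y^2K_1)|\le\frac{8y^2\Sigma}{1-4y^2}+2.3\,py^2\le12y^2\Sigma.\qedhere
\]
\end{proof}

We can now state the main result of this section.

\begin{proposition}\label{prop:upper}
Under (A1) and (A3) the following holds:
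\begin{itemize}
\item[\rm(a)] $\min\{\alpha_*(D),\omega_{m+1}\}\le30\frac mn\omega_n$ for all $1\le n\le m$.
\item[\rm(b)] Suppose $\omega_n\ge\delta n$ for some $\delta>0$ and all $n$, and let $f(y):=\prod_{n\ge1}(1-y^2/\omega_n^2)$. If $y>0$ and $|f(y)|>1$, then
\[
\alpha_*(D)\le\max\left\{4y,\ \frac{51\,y^2}{\delta\log|f(y)|}\right\}.
\]
\end{itemize}
\end{proposition}
\begin{proof}
Fix $R$ and $0<\rho<\alpha(A)$. In the bases $(\phi_n)$ and $(\psi_n)$ we have, with $\Omega_N:=\diag(\omega_1,\dots,\omega_N)$ and a matrix $R_N\ge0$,
\begin{equation}\label{eq:block}
A_r=\begin{bmatrix}0&-\Omega_N\\ \Omega_N&-R_N\end{bmatrix},\qquad
\det(\lambda-A_r)=\det(\lambda^2+\lambda R_N+\Omega_N^2).
\end{equation}
Put $B=\rho\Omega_N^{-1}R_N\Omega_N^{-1}$ and $K=\rho^2\Omega_N^{-2}$, so that $s_j=\rho/\omega_j$. By Lemma~\ref{lem:galerkin}, the pencil $Q$ is invertible in the unit disc for large $r$. If also $\rho<\omega_{m+1}$, then Lemma~\ref{lem:pencil}(a) with $p=m$ gives $n\rho/\omega_n\le30m$. This proves (a).

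For (b), suppose $\rho\ge4y$ and let $p$ be the number of frequencies in $(0,\rho]$. The factors of $f(y)$ with $n>p$ lie in $(0,1)$, so $p\ge1$. Moreover,
\[
\Sigma\le2\sum_{j\le\rho/\delta}\log\frac{3\rho}{\delta j}\le2(1+\log3)\frac\rho\delta.
\]
Lemma~\ref{lem:pencil}(b) at the point $y/\rho$ gives $\log|f(y)|\le51y^2/(\delta\rho)$, which proves (b).
\end{proof}

With a larger constant, part (a) does not need (A3).

\begin{corollary}
Assume (A1) and (A2), and let $k:=\dim\ker D^*$. Then for all $1\le n\le m$
\[
\min\{\alpha(A),\omega_{m+1}\}\le102\,\frac{2m+3k}{n}\,(\omega_n+\|G\|).
\]
\end{corollary}
\begin{proof}
It suffices to bound every $\rho$ with $2\|G\|<\rho<\min\{\alpha(A),\omega_{m+1}\}$. Take $r$ large and keep the names $D,G,R$ for the blocks of $A_r$. The dimensions $N_i:=\dim X_i^r$ satisfy $N_2-N_1\le k$.

The Hermitian matrix $\diag(I,-I)(t-A_r)$ is invertible for all $t\ge-\rho$. It has $N_1$ positive eigenvalues for large $t$, and hence also at $t=-\rho$. There its upper left block is negative definite, so the Schur complement $\rho-R+D(\rho-G)^{-1}D^*$ has $N_1$ positive eigenvalues. In addition, $\|D^*v\|\ge\rho\|v\|$ on a subspace of dimension $N_1-m$. Intersecting, we find a subspace $V\subseteq X_2^r$ with $\dim V\ge2N_1-m-N_2$ on which
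\[
\|v\|\le\rho^{-1}\|D^*v\|,\qquad\langle Rv,v\rangle\le3\rho^{-1}\|D^*v\|^2.
\]
For $v,w\in V$ let $x:=(D^*v,w)$ and $h:=(-D^*w,DD^*v-Rw)$. Then $\rho\|w\|\le\|h_1\|$. From $\|D^*v\|^2=\langle h_2,v\rangle+\langle Rw,v\rangle$ we get $\rho\|D^*v\|\le\|h_2\|+3\|h_1\|$. Hence $\rho\|x\|\le\sqrt{11}\|h\|$, and
\[
\|A_rx\|\ge\rho'\|x\|,\qquad\rho':=0.3\rho-\|G\|,
\]
on the subspace $D^*V\times V$, whose codimension is at most $p:=2m+3k$.

Suppose $\rho'>0$ and put $Z:=-\rho'A_r^{-1}$. Then $Z+Z^*\ge0$, the spectral radius of $Z$ is at most $1$, and $s_{p+1}(Z)\le1$. Testing $A_r$ on the vectors $(x_1,0)$ with $x_1$ in the span of the first $n$ eigenvectors of $|D|$ gives $s_n(Z)\ge\rho'/(\omega_n+\|G\|)$. Lemma~\ref{lem:pencil}(a) for $Q(\lambda)=(I+\lambda Z^*)(I+\lambda Z)$ yields $\rho'\le30\frac pn(\omega_n+\|G\|)$. This also holds if $\rho'\le0$, and the claim follows because $p\ge2n$.
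\end{proof}

\section{Construction of fast dampings}\label{sec:lower}
In this section we assume (A1)--(A3). High frequencies can be damped one at a time, so only finitely many modes have to be coupled.

\begin{lemma}\label{lem:finite}
Let $a>0$ and $N\ge0$ with $\omega_{N+1}\ge2a$. Suppose there is a nonnegative $N\times N$ matrix $R_N$ such that all zeros of $\det(\lambda^2+\lambda R_N+\Omega_N^2)$ satisfy $\re\lambda<-a$. Then $\alpha(A)\ge a$ for some bounded uniformly positive $R$.
\end{lemma}
\begin{proof}
After a small perturbation, $R_N$ is positive definite. Let $R:=R_N\oplus2aI$ in the basis $(\psi_n)$. Then $A$ is the direct sum of the matrix in \eqref{eq:block} and the blocks $-aI+E_n$, $n>N$, where
\[
E_n=\begin{bmatrix}a&-\omega_n\\ \omega_n&-a\end{bmatrix},\qquad E_n^2=-(\omega_n^2-a^2)I.
\]
The claim follows from $\|e^{tE_n}\|\le1+(\omega_n+a)/\sqrt{\omega_n^2-a^2}\le1+\sqrt3$.
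\end{proof}

Both constructions below use the factorization
\begin{equation}\label{eq:factor}
\lambda^2+\lambda(F+F^*)+F^*F=(\lambda+F^*)(\lambda+F).
\end{equation}
We thus look for an accretive $F$ such that $|F|$ has the given frequencies and the spectrum of $F$ lies far to the right. The next proposition starts from a derivative-like operator that is only almost accretive. A unitary factor makes it accretive without changing $|F|$.

\begin{proposition}\label{prop:polar}
Let $F$ be a closed, densely defined, bijective operator in a Hilbert space such that $F^{-1}$ is compact and $|F|$ has the eigenvalues $(\omega_n)$. Suppose that for a bounded self-adjoint $\Xi$ and some $\eta>0$
\begin{equation}\label{eq:weyl}
e^{-\i t\Xi}Fe^{\i t\Xi}=F+\i t\quad(t\in\mathbb R),\qquad
2\re\langle Fu,u\rangle+\eta\|Fu\|^2\ge0\quad(u\in\dom F).
\end{equation}
Then $\alpha_*(D)\ge1/(400\eta)$.
\end{proposition}
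\begin{proof}
The operator $J:=I+\eta F$ satisfies $\|Ju\|\ge\|u\|$ and has compact resolvent, so it is bijective. In its polar decomposition $J=WP$, the factor $W$ is unitary, $P\ge I$, and $P^{-1}$ is compact. Define
\[
\hat F:=W^*F=\eta^{-1}(P-W^*).
\]
Then $\hat F$ is accretive, has a compact inverse, and satisfies $|\hat F|=|F|$.

\emph{Step 1: a weighted bound for $W$.} After rescaling $\Xi$ we have $e^{-z\Xi}Je^{z\Xi}=J+z$ for imaginary $z$. For $s\ge0$ put $\Gamma_s:=(s^2+P^2)^{-1/2}$ and
\[
E_s(z):=z\big((J\Gamma_s)^*\Gamma_s-\Gamma_sJ\Gamma_s\big)-z^2\Gamma_s^2.
\]
We have $\|J\Gamma_s\|=\|P\Gamma_s\|\le1$ and $\|\Gamma_s\|\le(1+s^2)^{-1/2}$. Hence $\|E_s(z)\|\le\frac12(1+s^2)^{-1/2}$ for $|z|\le\frac15$. In this disc
\[
V(z):=I+\frac2\pi\int_0^\infty P\Gamma_s\big((I+E_s(z))^{-1}-I\big)\Gamma_s\,ds
\]
is holomorphic and $\|V(z)\|\le2$.

For imaginary $z$, substituting $u=\Gamma_sv$ turns the form $s^2\|u\|^2+\|(J+z)u\|^2$ into $\langle(I+E_s(z))v,v\rangle$. Therefore $(s^2+|J+z|^2)^{-1}=\Gamma_s(I+E_s(z))^{-1}\Gamma_s$. Integration over $s$ gives $|J+z|^{-1}=P^{-1}V(z)$, and so
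\[
e^{-z\Xi}We^{z\Xi}=(J+z)|J+z|^{-1}=(W+zP^{-1})V(z).
\]
The outer expressions are holomorphic, so they also agree at $z=\frac16$. There their norm is at most $\frac73$.

\emph{Step 2: the spectrum of $\hat F$.} Let $Z(z):=e^{-z\Xi}(J-I)^{-1}e^{z\Xi}$. The resolvent identity $Z(z)+zZ(0)Z(z)=Z(0)$ holds for imaginary $z$, and hence for all $z$. Thus $(J-\frac56)Z(\frac16)=I$, which gives $\|Z(\frac16)\|\le6$. By Step 1, the operator $(\eta\hat F)^{-1}=(J-I)^{-1}W$ is similar to an operator of norm at most $14$. So every eigenvalue $\mu$ of $\eta\hat F$ satisfies $|\mu|\ge1/14$.

With a unit eigenvector $u$, write $\mu=b+\zeta$, where $b=\langle(P-I)u,u\rangle\ge0$ and $\zeta=1-\langle W^*u,u\rangle$. Then $|\zeta|^2\le2\re\zeta$. If $\re\mu\le1$, this implies
\[
|\mu|^2\le b(b+2\re\zeta)+2\re\zeta\le2\re\mu.
\]
Hence the spectrum of $\hat F$ lies in the half-plane $\re\lambda\ge1/(392\eta)$.

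\emph{Step 3: truncation.} Let $(e_n)$ be an orthonormal basis with $|F|e_n=\omega_ne_n$. Let $R_N$ be the matrix of the nonnegative form $r(u,v):=\langle\hat Fu,v\rangle+\langle u,\hat Fv\rangle$ on the span $\mathcal X_N$ of $e_1,\dots,e_N$. We show that Lemma~\ref{lem:finite} applies with $a:=1/(400\eta)$ for large $N$. Otherwise there are, for infinitely many $N$, unit vectors $u_N\in\mathcal X_N$ and numbers $\lambda_N$ with $\re\lambda_N\ge-a$ and
\begin{equation}\label{eq:weak}
\lambda_N^2\langle u_N,v\rangle+\lambda_Nr(u_N,v)+\langle Fu_N,Fv\rangle=0,\qquad v\in\mathcal X_N.
\end{equation}
Take $v=u_N$. Since $0\le r(u_N,u_N)\le2\|Fu_N\|$, the resulting quadratic equation has nonpositive discriminant. This gives
\[
r(u_N,u_N)=-2\re\lambda_N\le2a,\qquad\|Fu_N\|=|\lambda_N|.
\]
In particular $\langle Pu_N,u_N\rangle$ is bounded, so along a subsequence $u_N$ converges to a unit vector $u$.

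If $|\lambda_N|\to\infty$ along a further subsequence, take $v=e_j$ in \eqref{eq:weak} and divide by $\lambda_N^2$. The numbers $r(u_N,e_j)$ are bounded by the Cauchy--Schwarz inequality, and $\langle Fu_N,Fe_j\rangle=\omega_j^2\langle u_N,e_j\rangle$. We get $\langle u,e_j\rangle=0$ for all $j$, which is impossible.

So we may assume $\lambda_N\to\lambda$. Then $u\in\dom F$ and $\hat Fu_N\to\hat Fu$ weakly. The span of the $e_j$ is a core for $F$, and \eqref{eq:weak} yields
\[
\langle(\hat F+\lambda)u,(\hat F+\bar\lambda)v\rangle=0,\qquad v\in\dom F.
\]
By Step 2 both $\hat F+\lambda$ and $\hat F+\bar\lambda$ are bijective. Hence $u=0$, a contradiction.
\end{proof}

To treat general frequencies, we compare the sequence $(\hat\omega_n)$ from \eqref{eq:Lambda} with the frequencies of a family of uniform lines.

\begin{lemma}\label{lem:greedy}
There is a finite or infinite sequence $0<\nu_1\le\nu_2\le\dots$ such that the nondecreasing enumeration $(\tilde\omega_n)$ of all odd multiples $(2i-1)\nu_j$, counted with multiplicity, satisfies $\hat\omega_n/3\le\tilde\omega_n\le\hat\omega_n$.
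\end{lemma}
\begin{proof}
By definition $\hat\omega_n/n$ is nonincreasing. The relation $\hat\omega_{n+1}=\min\{\frac{n+1}n\hat\omega_n,\omega_{n+1}\}$ shows that $\hat\omega_n$ is nondecreasing. It tends to infinity because $\hat\omega_n\ge\min\{n\omega_1/l,\omega_l\}$ for every $l$.

Start with the empty family. At step $n=1,2,\dots$, if fewer than $n$ points lie in $(0,\hat\omega_n]$, add all odd multiples of $\hat\omega_n$ and call $n$ \emph{active}. After step $n$ this interval contains at least $n$ points, and exactly $n$ if $n$ is active. Hence $\tilde\omega_n\le\hat\omega_n$.

For the lower bound, let $l$ be the largest active index with $\hat\omega_l\le\tilde\omega_n$. Let $\sigma$ be the sum of $1/\hat\omega_j$ over the active $j\le l$. For $t\ge\nu$, the number of odd multiples of $\nu$ in $(0,t]$ lies between $t/(3\nu)$ and $t/\nu$. Therefore $l\ge\sigma\hat\omega_l/3$ and $n\le\sigma\tilde\omega_n$. If $l\le n$, we obtain $\tilde\omega_n\ge n\hat\omega_l/(3l)\ge\hat\omega_n/3$. If $l>n$, then $\tilde\omega_n\ge\hat\omega_l\ge\hat\omega_n$.
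\end{proof}

\begin{proposition}\label{prop:twosided}
Under (A1) and (A3), the bounds \eqref{eq:twosided} hold for every $M\ge5$. If $\Lambda(M/5)=\infty$, then $\alpha_*(D_H)=\infty$ for a single block diagonal $H$ with $M^{-1}I\le H\le I$.
\end{proposition}
\begin{proof}
Let $M^{-1}I\le H\le I$ and $\omega_m>30M\hat\omega_m$. By \eqref{eq:minmax} we have $\omega_{m+1}(D_H)>30\hat\omega_m$. Proposition~\ref{prop:upper}(a) and \eqref{eq:minmax} then give $\alpha_*(D_H)\le30\hat\omega_m$. This proves the upper bound.

For the lower bound we use Hamiltonians of the form $H_1\phi_n=h_n\phi_n$, $H_2\psi_n=h_n\psi_n$. The frequencies of $D_H$ are then the numbers $h_n\omega_n$.

Suppose first that $\Lambda(M/5)=\infty$. Then $h_n:=\tilde\omega_n/\omega_n$ lies in $[1/M,1]$. Let $F$ be the direct sum of the derivatives in the spaces $L^2(0,\pi/(2\nu_j))$, each with boundary condition $u(0)=0$. It is accretive and $|F|$ has the eigenvalues $(\tilde\omega_n)$. With $\Xi$ the multiplication by the space variable, \eqref{eq:weyl} holds for every $\eta>0$. Proposition~\ref{prop:polar} gives $\alpha_*(D_H)=\infty$.

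Otherwise let $m\ge2$ be the first index with $\omega_m>\frac M5\hat\omega_m$, so that $\Lambda(M/5)=\hat\omega_m$. Put $a:=\hat\omega_m/10$. The numbers $\tilde\omega_1,\dots,\tilde\omega_{m-1}$ consist of finitely many nonempty initial pieces $(2i-1)\nu_j$, $1\le i\le N_j$. The next term of each piece is at least $\tilde\omega_m$. Thus
\[
\gamma_j:=(2N_j+1)\nu_j/\pi\ge\hat\omega_m/(3\pi)>a.
\]
Let $S_j$ be the nilpotent shift on $\mathbb C^{N_j}$. The matrix $\gamma_j(I-S_j)$ is accretive, has the single eigenvalue $\gamma_j$, and has the singular values
\[
2\gamma_j\sin\frac{(2i-1)\pi}{2(2N_j+1)}\in\big[\tfrac2\pi(2i-1)\nu_j,\ (2i-1)\nu_j\big],\qquad1\le i\le N_j.
\]
The singular values of the direct sum $F$ of these matrices can therefore be written as $h_n\omega_n$, $n<m$, with
\[
1\ge h_n\ge\frac2\pi\cdot\frac13\cdot\frac5M>\frac1M.
\]
Put $h_n:=1$ for $n\ge m$. After a unitary change of basis, $F^*F$ is the matrix $\Omega_{m-1}^2$ belonging to $D_H$. Since $\omega_m\ge2a$, identity \eqref{eq:factor} and Lemma~\ref{lem:finite} with $R_{m-1}=F+F^*$ give $\alpha_*(D_H)\ge a$.
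\end{proof}

\begin{corollary}\label{cor:iff}
Under (A1) and (A3) the following holds:
\begin{itemize}
\item[\rm(a)] There is an $H$ as in (A2) with $\sup_R\alpha(AH)=\infty$ if and only if $\sup_{n\le m}\frac{n\omega_m}{m\omega_n}<\infty$.
\item[\rm(b)] If $\omega_n\asymp n^\theta$ with $\theta>1$, then $\alpha_*(D,M)\asymp M^{1/(\theta-1)}$ as $M\to\infty$.
\end{itemize}
\end{corollary}
\begin{proof}
Multiplying $H$ by a positive constant multiplies all decay rates by that constant. The supremum in (a) is finite if and only if $\Lambda(M)=\infty$ for some $M$. In (b) we have $\hat\omega_m\asymp m$, and hence $\Lambda(M)\asymp M^{1/(\theta-1)}$. Now apply Proposition~\ref{prop:twosided}.
\end{proof}

For an Euler--Bernoulli beam, where $\theta=2$, the optimal rate thus grows linearly with the contrast.

\section{Application to radial transmission line networks}\label{sec:TL}
We now keep the physical Hamiltonian fixed. Consider a finite rooted tree with edge set $\mathcal E$, oriented away from the root. On each edge $e$ of length $\ell_e$, the scalar voltage and current satisfy
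\[
C_e\partial_tU_e=-\partial_\xi I_e,\qquad L_e\partial_tI_e=-\partial_\xi U_e-(RI)_e,
\]
with constants $C_e,L_e>0$. The root is voltage controlled, the other nodes are current controlled, and all inputs are zero. Thus $U$ is continuous and vanishes at the root, and Kirchhoff's current law holds at the other nodes.

This is \eqref{eq:sys} with $G=0$ and $H=\diag(C^{-1},L^{-1})$. Here $DU=-U'$ on the continuous, edgewise $H^1$ functions that vanish at the root. Conditions (A1)--(A3) hold, and we write $\alpha_*:=\alpha_*(D_H)$.

\subsection*{Finite and infinite optimal rates}
The travel time and the characteristic admittance of $e$ are $\tau_e:=\ell_e\sqrt{L_eC_e}$ and $Y_e:=\sqrt{C_e/L_e}$. Let $v_e$ be the end node of $e$, let $\mathcal N(e)$ be the set of edges leaving $v_e$, and let $\mathcal P(e)$ be the path from the root to $v_e$.

Let $F$ be the derivative in $\bigoplus_eL^2((0,\tau_e),Y_e\,d\sigma)$, defined on the continuous, edgewise $H^1$ functions that vanish at the root. The substitution $\sigma=\xi\sqrt{L_eC_e}$ shows that $|F|$ and $|D_H|$ have the same eigenvalues, which we again call $\omega_n$. The inverse of $F$ is a finite rank perturbation of a direct sum of Volterra integration operators. Hence $\omega_n\asymp n$, and Proposition~\ref{prop:upper}(b) is applicable.

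To compute $f$, define trigonometric polynomials in $\theta\in\mathbb R^{\mathcal E}$ recursively, starting from the leaves:
\begin{align*}
p_e&:=\prod_{e'\in\mathcal N(e)}c_{e'},&
q_e&:=\sum_{e'\in\mathcal N(e)}\frac{Y_{e'}}{Y_e}\,d_{e'}\prod_{e''\in\mathcal N(e)\setminus\{e'\}}c_{e''},\\
c_e&:=p_e\cos\theta_e-q_e\sin\theta_e,& d_e&:=p_e\sin\theta_e+q_e\cos\theta_e.
\end{align*}
Let $\Phi(\theta)$ be the product of the $c_e$ over the edges leaving the root. This is the usual transfer matrix description of the spectrum. We include the argument because multiplicities and normalization matter here.

\begin{lemma}\label{lem:f}
For all real $y$ one has $f(y)=\Phi((y\tau_e)_{e\in\mathcal E})$.
\end{lemma}
\begin{proof}
With $K:=F^*F$, the function $f(y)$ is the Fredholm determinant $\det(I-y^2K^{-1})$. The subtrees at the root decouple, so we may assume that a single edge $e$ leaves the root. Both sides are entire, so it suffices to consider small $y>0$. Put $\theta:=(y\tau_{e'})_{e'\in\mathcal E}$. We use induction on the depth of the tree.

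Let $K_0$ be obtained from $K$ by imposing a Dirichlet condition at $v_e$. By induction, $\det(I-y^2K_0^{-1})=p_e\sin\theta_e/\theta_e$. Define $\gamma\in\dom F$ by $\langle Fu,F\gamma\rangle=u(v_e)$, and put $\gamma_y:=(I-y^2K^{-1})^{-1}\gamma$. Then $\gamma(v_e)=\tau_e/Y_e$ and $K_0^{-1}=K^{-1}-\langle\cdot,\gamma\rangle\gamma/\gamma(v_e)$. The determinant formula for rank one perturbations gives
\[
\det(I-y^2K_0^{-1})=f(y)\Big(1+\frac{y^2\langle\gamma_y,\gamma\rangle}{\gamma(v_e)}\Big)=f(y)\frac{\gamma_y(v_e)}{\gamma(v_e)}.
\]
The function $\gamma_y$ solves $u''+y^2u=0$ on each edge, with a unit source at $v_e$. On $e$ it is a multiple of $\sin(y\sigma)$. Solving backwards from the leaves gives $u'(0)/u(0)=yd_{e'}/c_{e'}$ on each $e'\in\mathcal N(e)$. The node condition at $v_e$ therefore reads
\[
1/\gamma_y(v_e)=yY_e(\cot\theta_e-q_e/p_e).
\]
Combining these identities gives $f(y)=p_e\cos\theta_e-q_e\sin\theta_e$.
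\end{proof}

\begin{proposition}\label{prop:tree}
For the radial network above the following holds:
\begin{itemize}
\item[\rm(a)] One has $\alpha_*\ge1/(400\eta)$, where
\[
\eta:=\sum_{e\in\mathcal E}\max\Big\{0,\sum_{e'\in\mathcal N(e)}Y_{e'}-Y_e\Big\}\sum_{e''\in\mathcal P(e)}\frac{\tau_{e''}}{Y_{e''}}.
\]
In particular, $\alpha_*=\infty$ if $\sum_{e'\in\mathcal N(e)}Y_{e'}\le Y_e$ for all $e$.
\item[\rm(b)] If the travel times are linearly independent over $\mathbb Q$ and $\sum_{e'\in\mathcal N(e)}Y_{e'}^2>Y_e^2$ for some $e$, then $\alpha_*<\infty$.
\item[\rm(c)] Consider two lines in cascade, the first starting at the root, with arbitrary travel times and $\tau:=\tau_1+\tau_2$. If $Y_2=(1+\varepsilon)Y_1$ and $0<\varepsilon\le1$, then
\[
\frac1{400\,\varepsilon\tau_1}\le\alpha_*\le\frac{730}{\varepsilon\tau\sin^2(\pi\tau_1/\tau)}.
\]
\end{itemize}
\end{proposition}
\begin{proof}
Let $\Xi$ be the multiplication by the travel time from the root. Then the first relation in \eqref{eq:weyl} holds. For $u\in\dom F$, integration by parts and the Cauchy--Schwarz inequality give
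\[
2\re\langle Fu,u\rangle=\sum_{e\in\mathcal E}\Big(Y_e-\sum_{e'\in\mathcal N(e)}Y_{e'}\Big)|u(v_e)|^2,\qquad
|u(v_e)|^2\le\|Fu\|^2\sum_{e''\in\mathcal P(e)}\frac{\tau_{e''}}{Y_{e''}}.
\]
So the second relation in \eqref{eq:weyl} holds with $\eta$ and with every larger number. Proposition~\ref{prop:polar} proves (a).

For (b), put $b_{e'}:=Y_{e'}/Y_e$ for $e'\in\mathcal N(e)$ and $\beta:=\sum b_{e'}^2>1$. Choose $\theta_{e'}:=\arctan(tb_{e'})$ on $\mathcal N(e)$, and set all angles outside $\{e\}\cup\mathcal N(e)$ to zero. The recursion gives $\Phi=c_e$ and
\[
\max_{\theta_e}\Phi^2=\frac{1+t^2\beta^2}{\prod_{e'\in\mathcal N(e)}(1+t^2b_{e'}^2)}=1+t^2(\beta^2-\beta)+O(t^4).
\]
This exceeds $1$ for small $t>0$. By Kronecker's theorem, the points $(y\tau_e)_{e\in\mathcal E}$, $y>0$, are dense modulo $2\pi$. Lemma~\ref{lem:f} therefore gives $|f(y)|>1$ for some $y>0$, and Proposition~\ref{prop:upper}(b) applies.

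In (c), the lower bound is (a) with $\eta=\varepsilon\tau_1$. For the upper bound, Lemma~\ref{lem:f} gives
\[
f(y)=\cos(y\tau_1)\cos(y\tau_2)-(1+\varepsilon)\sin(y\tau_1)\sin(y\tau_2),\qquad
|f(\pi/\tau)|=1+\varepsilon\sin^2(\pi\tau_1/\tau).
\]
Comparison with the uniform line yields $\omega_n\ge(n-\frac12)\pi/(\sqrt2\tau)\ge n/\tau$. Now use Proposition~\ref{prop:upper}(b) with $y=\pi/\tau$ and $\delta=1/\tau$, together with $\log(1+t)\ge t\log2$ for $t\in[0,1]$.
\end{proof}

In two cases the conditions in (a) and (b) are complementary.

\begin{corollary}\label{cor:tree}
Let the travel times be linearly independent over $\mathbb Q$.
\begin{itemize}
\item[\rm(a)] A cascade starting at the root has $\alpha_*=\infty$ if and only if its admittances are nonincreasing away from the root.
\item[\rm(b)] A tree with equal admittances has $\alpha_*=\infty$ if and only if every node other than the root has at most one outgoing line.
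\end{itemize}
\end{corollary}

We do not settle the general case in which the condition in Proposition~\ref{prop:tree}(a) fails but the sum of squares never exceeds $Y_e^2$.

\subsection*{Feeder network example}
Let one line connect the root to a junction from which $N\ge2$ further lines lead to consumers. If all admittances are equal and all travel times are $1$, Lemma~\ref{lem:f} gives
\[
f(y)=\cos^{N-1}y\,(\cos^2y-N\sin^2y),\qquad\omega_1=\arctan N^{-1/2},\qquad\omega_2=\pi/2.
\]
For $N\ge400$ we have $\omega_2>30\omega_1$. Proposition~\ref{prop:upper}(a) with $m=n=1$ and Lemma~\ref{lem:finite} with no coupled modes give $\omega_1/2\le\alpha_*\le30\omega_1$. The optimal rate of a large feeder network therefore has the exact order $N^{-1/2}$.

For $N=2$ the function $f$ equals $\cos2y\cos y-\frac12\sin2y\sin y$. So the network has the same frequencies as a cascade with travel times $2,1$ and admittances $1,\frac12$. Proposition~\ref{prop:tree}(a), applied to this cascade, gives $\alpha_*=\infty$. By Corollary~\ref{cor:tree}(b), almost every perturbation of the three travel times makes the optimal rate finite. In particular, the independence assumption cannot be dropped.

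\end{document}
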